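\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\xR}{\mathcal{R}}
\newcommand{\xS}{\mathcal{S}}
\newcommand{\at}[1]{\langle #1\rangle}
\DeclareMathOperator{\lc}{lc}

\title{Linear Termination of a Single Ground Rule\\
over $\NN$ is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mitterwallner, Middeldorp and Thiemann proved that no algorithm decides
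whether a rewrite rule can be oriented by a linear interpretation in the
natural numbers, even if the rule is known to be polynomially terminating.
We give a simpler reduction from Hilbert's tenth problem. Its rule contains
no variables and needs no device for constraining the interpretation, and one
identity gives both directions of the correctness proof. The theorem
therefore holds already for a single ground rule. We also reprove that
polynomial termination of finite rewrite systems over the rationals and the
reals is undecidable, using several rules but only unary symbols.
\end{abstract}

\section{Introduction}

Mitterwallner and Middeldorp~\cite{MM22} established that polynomial
termination over $\NN$ is an undecidable property of finite term rewrite
systems (TRSs). Together with Thiemann~\cite{MMT23} they then proved the same
for linear termination, even for polynomially terminating TRSs with one rule,
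and also for polynomial termination over $\QQ$ and $\RR$. The conference
version~\cite{MMT24} adds results that we do not treat, among them a one-rule
version of the theorem for $\QQ$ and $\RR$. The accompanying
formalization~\cite{TMM24} keeps the encoding of~\cite{MMT23} for linear
termination.

That encoding builds numerals, monomials and sums from a constant, a binary
symbol and one unary symbol per unknown. It works when the binary symbol is
interpreted as addition, up to a constant. Two variables of the rule serve to
enforce this, and the desired inequality is then extracted from the
coefficients of a third variable.

Section~\ref{sec:linear} shows that nothing has to be enforced. We take the
unknowns to be the coefficients of one $n$-ary symbol, so that a monomial is
just a position in a term. The two sides of our rule are the same ground term
with a unary symbol inserted at different positions: those of the positive
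monomials on the left, those of the negative monomials on the right. Under
\emph{every} linear interpretation the common part cancels, leaving the given
polynomial times a non-negative factor. The numerals, the addition symbol,
the argument that constrains it and the comparison of coefficients all
disappear. Section~\ref{sec:QR}, which is not needed for the main theorem,
deals with $\QQ$ and $\RR$.

Several ideas are retained from~\cite{MMT23}: squaring an equation to obtain
an inequality, representing unknowns by coefficients (or, over $\QQ$ and
$\RR$, by degrees), multiplying by nesting, and using a product of two
arguments to obtain polynomial termination.

As in the earlier proofs, the only external result is the unsolvability of
Hilbert's tenth problem~\cite{M70,D73}: \emph{no algorithm decides whether a
given $R \in \ZZ[x_1,\dots,x_m]$ has a zero in $\NN_+^m$}, where
$\NN_+ = \{1,2,\dots\}$. (This follows from the version for $\ZZ$ by writing
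each unknown as a difference.) We use it in the form below. A \emph{monomial}
is a possibly empty product of indeterminates, without a coefficient.

\begin{lemma}
\label{lem:H10}
No algorithm solves the following problem.

\smallskip\noindent
\begin{tabular}{@{\quad}ll}
instance: & an expression
$P = x_1M_1 + \dots + x_kM_k - x_{k+1}M_{k+1} - \dots - x_nM_n$, \\
& where $2 \leqslant k \leqslant n$ and the $M_j$ are monomials in
$x_1,\dots,x_n$ \\
question: & is there an $a \in \NN_+^n$ with $P(a) > 0$?
\end{tabular}
\end{lemma}

\begin{proof}
A polynomial $R \in \ZZ[x_1,\dots,x_m]$ vanishes at an integer point exactly
when $1 - R^2$ is positive there. Repeating monomials as necessary, write
\[
1 - R^2 = N_1 + \dots + N_k - N_{k+1} - \dots - N_n .
\]
By adding $1 - 1$ often enough we achieve $k \geqslant 2$ and
$n \geqslant m$. Now $P = x_1 \cdots x_n (1 - R^2)$ has the required form,
with $M_j = N_j \prod_{i \neq j} x_i$, and on $\NN_+^n$ it has the sign of
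$1 - R^2$.
\end{proof}

\section{Undecidability of Linear Termination for a Ground Rule}
\label{sec:linear}

A \emph{polynomial interpretation over $\NN$} assigns to each function symbol
$f$ an integer polynomial $f_\NN$ which, on natural arguments, takes natural
values and is strictly increasing in every argument. We write $[t]$ for the
value of a term $t$. A rule $\ell \to r$ is \emph{oriented} if $[\ell] > [r]$
for all values of its variables. The interpretation is \emph{linear} if all
its polynomials have degree at most one; their constant coefficients then lie
in $\NN$ and their other coefficients in $\NN_+$. A TRS is
\emph{polynomially} (\emph{linearly}) \emph{terminating} if some polynomial
(linear) interpretation orients all its rules.

Fix an instance $P$ of Lemma~\ref{lem:H10}. We use a constant $\m{z}$, a
unary symbol $\m{s}$ and an $n$-ary symbol $\m{f}$, and we abbreviate the
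term $\m{s}(\m{z})$ to $\m{o}$.

\begin{definition}
For a term $t$ let
$x_i\at{t} = \m{f}(\m{z},\dots,\m{z},t,\m{z},\dots,\m{z})$, with $t$ as the
$i$-th argument. For a monomial $M = x_{i_1} \cdots x_{i_d}$ with
$i_1 \leqslant \dots \leqslant i_d$ let
$M\at{t} = x_{i_1}\at{\cdots x_{i_d}\at{t} \cdots}$, which is $t$ itself if
$d = 0$.
\end{definition}

\begin{example}
If $n = 3$ and $M = x_1x_2$ then
$M\at{t} = \m{f}(\m{f}(\m{z},t,\m{z}),\m{z},\m{z})$.
\end{example}

\begin{definition}
The only rule of the TRS $\xR$ is the ground rule $\ell \to r$ with
\begin{align*}
\ell &= \m{f}(M_1\at{\m{o}},\dots,M_k\at{\m{o}},\;
M_{k+1}\at{\m{z}},\dots,M_n\at{\m{z}}), \\
r &= \m{f}(M_1\at{\m{z}},\dots,M_k\at{\m{z}},\;
M_{k+1}\at{\m{o}},\dots,M_n\at{\m{o}}).
\end{align*}
\end{definition}

\begin{theorem}
\label{thm:linear}
The system $\xR$ is linearly terminating if and only if $P(a) > 0$ for some
$a \in \NN_+^n$.
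\end{theorem}

\begin{proof}
Consider any linear interpretation, with
$\m{f}_\NN = a_0 + a_1x_1 + \dots + a_nx_n$, and put
$a = (a_1,\dots,a_n) \in \NN_+^n$. A change in the $i$-th argument of
$\m{f}_\NN$ changes its value by $a_i$ times as much. Applying this once for
each factor of a monomial $M$ gives
$[M\at{\m{o}}] - [M\at{\m{z}}] = M(a) \cdot ([\m{o}] - [\m{z}])$. Applying it
to the $n$ arguments at the root then gives
\[
[\ell] - [r] = P(a) \cdot ([\m{o}] - [\m{z}]). \tag{$*$}
\]
The second factor is non-negative because $\m{s}_\NN(x) \geqslant x$. So
$[\ell] > [r]$ implies $P(a) > 0$. Conversely, given $a \in \NN_+^n$ with
$P(a) > 0$, let $\m{z}_\NN = 0$, $\m{s}_\NN = x + 1$ and
$\m{f}_\NN = a_1x_1 + \dots + a_nx_n$. Then $(*)$ reads
$[\ell] - [r] = P(a) > 0$.
\end{proof}

One quadratic term is enough to orient the rule for every $P$.

\begin{lemma}
\label{lem:poly}
Some polynomial interpretation over $\NN$ orients $\ell \to r$.
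\end{lemma}

\begin{proof}
Let $\m{z}_\NN = 0$, $\m{s}_\NN = x + 1$ and
$\m{f}_\NN = x_1 + \dots + x_n + n\,x_1x_2$. The product vanishes when at
most one argument is non-zero, so $[M\at{t}] = [t]$ for every monomial $M$.
Since $k \geqslant 2$, we get $[\ell] = k + n > n - k = [r]$.
\end{proof}

As $\xR$ is computable from $P$, Lemma~\ref{lem:H10},
Theorem~\ref{thm:linear} and Lemma~\ref{lem:poly} yield the main theorem
of~\cite{MMT23}, with the additional property that the rule is ground.

\begin{corollary}
\label{cor:main}
No algorithm decides linear termination over $\NN$, even for polynomially
terminating \textup{TRS}s that consist of one ground rule. \qed
\end{corollary}

\begin{remark}
The arity of $\m{f}$ grows with $P$, whereas in~\cite{MMT23} the number of
symbols does. If bounded arity is preferred, read $\m{f}(t_1,\dots,t_n)$ as
an abbreviation of
$\m{f}_n(\cdots \m{f}_2(\m{f}_1(t_1),t_2) \cdots,t_n)$. Every linear
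interpretation of the $\m{f}_i$ induces one of $\m{f}$, so $(*)$ still holds.
Interpreting $\m{f}_1$ as $a_1x$ and the other $\m{f}_i$ as $x + a_iy$
induces $a_1x_1 + \dots + a_nx_n$. Taking all $a_i = 1$ and adding $nxy$ to
the polynomial of $\m{f}_2$ induces the interpretation of
Lemma~\ref{lem:poly}. So Corollary~\ref{cor:main} also holds with symbols of
arity at most two.
\end{remark}

\section{Polynomial Termination over $\QQ$ and $\RR$ with Unary Symbols}
\label{sec:QR}

An interpretation over $\DD \in \{\QQ,\RR\}$ uses polynomials with
coefficients in $\DD$ on the carrier $\DD_{\geqslant 0}$. It comes with a
positive $\delta \in \DD$, and $x > y$ is replaced by $x - y \geqslant \delta$
in the definitions of monotonicity and orientation~\cite{NM14}. With
$\delta = 1$ our argument covers interpretations over $\NN$ as well.

Following~\cite{MMT23}, we now represent the unknowns by degrees. To add
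degrees, that paper uses seven rules which force a binary symbol to have the
shape $a_3xy + a_2x + a_1y + a_0$. We add in the exponent of a leading
coefficient instead, and so need only univariate polynomials.

All symbols in this section are unary, and we write terms as words. For
instance, $\m{g}\,\m{s}$ stands for $\m{g}(\m{s}(x))$. The polynomial $p$ of a
symbol satisfies $p(0) \geqslant 0$ and $p(x + \delta) \geqslant p(x) + \delta$
on the carrier. Hence it has positive degree and a positive leading
coefficient, which is at least $1$ if $p$ is linear. For a word $w$ let
$\deg(w)$ and $\lc(w)$ be the degree and the leading coefficient of $[w]$.

\begin{lemma}
\label{lem:lc}
For all words $u$ and $w$ we have $\deg(uw) = \deg(u)\deg(w)$ and
$\lc(uw) = \lc(u)\lc(w)^{\deg(u)}$. If $u \to w$ is oriented then
$\deg(u) \geqslant \deg(w)$, and $\lc(u) \geqslant \lc(w)$ when the degrees
are equal.
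\end{lemma}

\begin{proof}
The equations describe the leading term of $[u] \circ [w]$. If one of the
inequalities failed, $[u] - [w]$ would be negative for all large $x$.
\end{proof}

\begin{definition}
Let $P$ be an instance of Lemma~\ref{lem:H10}, and let $w_j$ be a word
obtained from the monomial $x_jM_j$ by writing a letter $\m{v}_i$ for each
factor $x_i$. With further letters
$\m{s}, \m{g}, \m{q}, \m{h}, \m{h}_1,\dots,\m{h}_n$, the TRS $\xS$ has the
rules
\begin{align}
\m{g}\,\m{s} &\to \m{s}\,\m{s}\,\m{g} \label{r1} \\
\m{q}\,\m{h} &\to \m{h}\,\m{h}\,\m{q} \label{r2} \\
w_j\,\m{h} &\to \m{h}_j\,w_j
&& \text{for $1 \leqslant j \leqslant k$} \label{r3} \\
\m{h}_j\,w_j &\to w_j\,\m{h}
&& \text{for $k < j \leqslant n$} \label{r4} \\
\m{h}_1 \cdots \m{h}_k &\to \m{g}\,\m{h}_{k+1} \cdots \m{h}_n \label{r5}
\end{align}
\end{definition}

Rules of the shape \eqref{r1} and \eqref{r2} are a known means of making a
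symbol linear. We take them from~\cite{MMT23}, whose authors point to similar
rules in~\cite{NMZ10,NM14}.

\begin{theorem}
\label{thm:QR}
Let $\DD \in \{\NN,\QQ,\RR\}$. The system $\xS$ is polynomially terminating
over $\DD$ if and only if $P(a) > 0$ for some $a \in \NN_+^n$.
\end{theorem}

\begin{proof}
For $a \in \NN_+^n$ we write $m_j = a_jM_j(a)$, so that
$P(a) = m_1 + \dots + m_k - m_{k+1} - \dots - m_n$.

Suppose first that $P(a) > 0$, and let $\delta = 1$. For $d \in \NN_+$ and
$e \in \NN$ put $p_{d,e} = 2^e(x+1)^d - 1$. Since $p_{d,e} - x$ has natural
coefficients, $p_{d,e}$ maps the carrier into itself and is monotone.
Moreover,
\[
p_{d,e} \circ p_{d',e'} = p_{dd',\,e + de'}
\qquad\text{and}\qquad
p_{d,e}(x) - p_{d,e'}(x) \geqslant 1
\quad\text{for $e > e'$ and $x \geqslant 0$.}
\]
With $c = n + 3$ we define
\begin{align*}
\m{s}_\DD &= x + 1, & \m{q}_\DD &= p_{3,0}, &
(\m{v}_i)_\DD &= p_{a_i,0}, \\
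\m{g}_\DD &= p_{1,2}, & \m{h}_\DD &= p_{1,c}, &
(\m{h}_j)_\DD &=
\begin{cases}
p_{1,\,cm_j - 1} & \text{if $j \leqslant k$,} \\
p_{1,\,cm_j + 1} & \text{if $j > k$.}
\end{cases}
\end{align*}
The sides of \eqref{r1} evaluate to $4x + 7$ and $4x + 5$. As
$[w_j] = p_{m_j,0}$, the sides of every other rule evaluate to $p_{d,e}$ and
$p_{d,e'}$ with a common $d$. The difference $e - e'$ is $c$ in \eqref{r2},
it is $1$ in \eqref{r3} and \eqref{r4}, and it is
$cP(a) - n - 2 \geqslant 1$ in \eqref{r5}. So all rules are oriented.

Now suppose that some interpretation orients $\xS$. Put
$a_i = \deg(\m{v}_i) \in \NN_+$, so that $\deg(w_j) = m_j$. We use
Lemma~\ref{lem:lc} throughout. Comparing degrees in \eqref{r1} and \eqref{r2}
shows that $\m{s}$ and $\m{h}$ have degree one. The same follows for
$\m{h}_1,\dots,\m{h}_k$ by \eqref{r3}, and then for
$\m{g},\m{h}_{k+1},\dots,\m{h}_n$ by \eqref{r5}. Thus the two sides of each
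rule have equal degree, and we may compare leading coefficients.

Rule \eqref{r1} gives $\lc(\m{s}) \leqslant 1$, so $\m{s}_\DD = x + b$ with
$b \geqslant 0$. Its left-hand side then exceeds its right-hand side by
$(\lc(\m{g}) - 2)\,b$. This must be positive, so $\lc(\m{g}) > 2$. Let
$\lambda = \lc(\m{h}) \geqslant 1$. After cancelling $\lc(w_j)$, rule
\eqref{r3} gives $\lambda^{m_j} \geqslant \lc(\m{h}_j)$ for $j \leqslant k$,
and rule \eqref{r4} gives $\lc(\m{h}_j) \geqslant \lambda^{m_j}$ for $j > k$.
Together with \eqref{r5} we obtain
\[
\lambda^{m_1 + \dots + m_k}
\geqslant \prod_{j \leqslant k} \lc(\m{h}_j)
\geqslant \lc(\m{g}) \prod_{j > k} \lc(\m{h}_j)
> \lambda^{m_{k+1} + \dots + m_n}.
\]
Since $\lambda \geqslant 1$, the first exponent is larger than the last, that
is, $P(a) > 0$.
\end{proof}

Combining Theorem~\ref{thm:QR} with Lemma~\ref{lem:H10} gives the final
result.

\begin{corollary}
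Over each of $\NN$, $\QQ$ and $\RR$, no algorithm decides polynomial
termination of finite \textup{TRS}s, even if all function symbols are
unary. \qed
\end{corollary}

\begin{thebibliography}{9}

\bibitem{D73}
M.~Davis.
Hilbert's tenth problem is unsolvable.
\emph{American Mathematical Monthly}, 80(3):233--269, 1973.

\bibitem{M70}
Yu.~V.~Matiyasevich.
Enumerable sets are diophantine.
\emph{Soviet Mathematics Doklady}, 11:354--358, 1970.

\bibitem{MM22}
F.~Mitterwallner and A.~Middeldorp.
Polynomial termination over $\NN$ is undecidable.
In \emph{Proc.\ 7th FSCD}, volume 228 of \emph{LIPIcs}, pages 27:1--27:17,
2022. doi:10.4230/LIPIcs.FSCD.2022.27.

\bibitem{MMT23}
F.~Mitterwallner, A.~Middeldorp, and R.~Thiemann.
Linear termination over $\NN$ is undecidable.
arXiv:2307.14805, 2023.

\bibitem{MMT24}
F.~Mitterwallner, A.~Middeldorp, and R.~Thiemann.
Linear termination is undecidable.
In \emph{Proc.\ 39th LICS}, pages 57:1--57:12, 2024.
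doi:10.1145/3661814.3662081.

\bibitem{NM14}
F.~Neurauter and A.~Middeldorp.
Polynomial interpretations over the natural, rational and real numbers
revisited.
\emph{Logical Methods in Computer Science}, 10(3:22):1--28, 2014.

\bibitem{NMZ10}
F.~Neurauter, A.~Middeldorp, and H.~Zankl.
Monotonicity criteria for polynomial interpretations over the naturals.
In \emph{Proc.\ 5th IJCAR}, volume 6173 of \emph{LNAI}, pages 502--517, 2010.

\bibitem{TMM24}
R.~Thiemann, F.~Mitterwallner, and A.~Middeldorp.
Undecidability results on orienting single rewrite rules.
\emph{Archive of Formal Proofs}, April 2024.

\end{thebibliography}

\end{document}
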